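# An elementary approach to coefficient-based regularized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the learning rate of Feng and Lv for kernel least squares with an $l^q$ coefficient regularizer, $1\le q\le2$. Their proof relies on a concentration inequality derived from Talagrand's inequality and chaining. The proof here uses one net of the unit ball at one scale and the inequality $e^w\le1+w+w^2$. The discretization error is linear in the norm of the estimator, so the regularizer absorbs it. We recover the theorem with its original hypotheses, regularization parameter, exponent and dependence on the confidence level. For $q<2$ the same argument allows a larger range of exponents.

**Keywords:** coefficient-based regularization; $l^q$-regularizer; empirical covering number; symmetrization; learning rates.

## 1. Introduction

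This note concerns least-squares regression with a penalty on the coefficients of a kernel expansion. Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$ and fix $\kappa>0$ with $K(x,x)\le\kappa^2$ on $X$. Then $\|K_x\|_K\le\kappa$ and $\|f\|_\infty\le\kappa\|f\|_K$.

Let $\rho$ be a distribution on $X\times[-M,M]$, where $M>0$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Given independent observations $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, put $f_\alpha=\sum_i\alpha_iK_{x_i}$ for $\alpha\in\mathbb R^m$. The estimator is $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where
$$
\alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m(f_\alpha(x_i)-y_i)^2+\eta\|\alpha\|_q^q\Big\},\qquad \eta>0,\quad 1\le q\le2. \tag{1.1}
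$$

**Definition 1.** The projection of a function $f$ is $\pi_M(f)=\max\{-M,\min\{f,M\}\}$.

Wu and Zhou [13] developed an error analysis for such sample dependent hypothesis spaces, and Tong, Chen and Yang [10] treated (1.1) for $q>1$. Feng and Lv [1, Theorem 2] covered the whole range $1\le q\le2$. They assume an approximation exponent $0<\beta\le1$ and a capacity exponent $0<p<2$ (Assumptions 1 and 2 below). Put
$$
\theta_q=\frac{2q}{2pq+2p\beta+2q\beta+pq\beta},\qquad \eta=m^{\,q-1-\theta_q(q+\beta)}. \tag{1.2}
$$
Their theorem (see Remark 1 on these formulas) says that, with confidence $1-\delta$,
$$
\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C\log(2/\delta)\,m^{-\min\{\beta\theta_q,\,\beta\}}, \tag{1.3}
$$
where $C$ depends on neither $m$ nor $\delta$. The hard step of their proof is a quoted concentration inequality of Wu, Ying and Zhou [11]. That inequality rests on Talagrand's inequality, local Rademacher averages and Dudley's entropy integral.

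We prove (1.3) without these tools. The only probabilistic inequalities taken for granted are those of Markov and Jensen. The general result is Theorem 2. For smooth kernels it gives the following statement, which contains [1, Theorem 1].

**Theorem 1.** *Let $X\subset\mathbb R^n$ be compact, $K\in C^\infty(\mathbb R^n\times\mathbb R^n)$, $f_\rho\in\mathcal H_K$ and $1\le q\le2$. Fix $0<\theta<1$ and take $\eta=m^{q-1-\theta(q+1)}$. For every $0<\delta<1$, with confidence $1-\delta$,*
$$
\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C\log(2/\delta)\,m^{-\theta},
$$
*where $C$ depends on neither $m$ nor $\delta$.*

Section 2 proves three estimates, and Section 3 combines them. Section 4 compares the argument with earlier ones and credits the ideas it borrows.

## 2. Error analysis

For a bounded measurable $f$, define the excess loss and its sample mean by
$$
\ell_f(x,y)=(f(x)-y)^2-(f_\rho(x)-y)^2,\qquad L_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\ell_f(x_i,y_i).
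$$
The factorization $\ell_f=(f-f_\rho)(f+f_\rho-2y)$ gives
$$
\mathbb E[\ell_f\mid x]=(f(x)-f_\rho(x))^2,\qquad |\ell_f(x,y)|\le(\|f\|_\infty+3M)\,|f(x)-f_\rho(x)|. \tag{2.1}
$$

### 2.1. Splitting the error

For $\lambda>0$, let $f_\lambda$ attain the minimum in
$$
\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}.
$$

**Assumption 1.** There are $0<\beta\le1$ and $c_\beta>0$ such that $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.

Define two sample errors and a hypothesis error:
$$
\begin{aligned}
\mathcal S_1&=L_{\mathbf z}(f_\lambda)-2\|f_\lambda-f_\rho\|_\rho^2,\\
\mathcal S_2&=\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2-2L_{\mathbf z}(f_{\mathbf z})-2\eta\|\alpha_{\mathbf z}\|_q^q,\\
\mathcal P&=L_{\mathbf z}(f_{\mathbf z})+\eta\|\alpha_{\mathbf z}\|_q^q-L_{\mathbf z}(f_\lambda)-\lambda\|f_\lambda\|_K^2.
\end{aligned}
$$
Adding them with weights $2,1,2$ gives
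$$
\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le2\mathcal S_1+\mathcal S_2+2\mathcal P+4\mathcal D(\lambda). \tag{2.2}
$$
Note that the regularizer is kept in $\mathcal S_2$, with a negative sign.

### 2.2. Bounding the sample errors

Since $e^w\le1+w+w^2$ for $|w|\le1$, every random variable with $|W|\le1$ satisfies
$$
\mathbb Ee^W\le\exp(\mathbb EW+\mathbb EW^2). \tag{2.3}
$$

**Proposition 1.** *Let $t>0$ and $B=(\|f_\lambda\|_\infty+3M)^2$. With confidence $1-e^{-t}$, we have $\mathcal S_1\le Bt/m$.*

**Proof.** By (2.1), $W=\ell_{f_\lambda}/B$ satisfies $|W|\le1$ and $\mathbb EW^2\le\mathbb EW=\|f_\lambda-f_\rho\|_\rho^2/B$. Independence and (2.3) give $\mathbb Ee^{m\mathcal S_1/B}\le1$. Apply Markov's inequality. $\square$

**Definition 2.** Let $B_1$ be the unit ball of $\mathcal H_K$. For points $w_1,\dots,w_k\in X$, consider the least number of balls of radius $\varepsilon$ that cover $\{(f(w_j))_{j=1}^k:f\in B_1\}$ in the metric $d_2(a,b)=(\frac1k\sum_j|a_j-b_j|^2)^{1/2}$ on $\mathbb R^k$. The $l^2$-empirical covering number $\mathcal N_2(B_1,\varepsilon)$ is the supremum of this number over $k$ and the points.

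**Assumption 2.** There are $p>0$ and $C_{p,K}>0$ such that $\log\mathcal N_2(B_1,\varepsilon)\le C_{p,K}\varepsilon^{-p}$ for all $\varepsilon>0$.

**Proposition 2.** *Let $\varepsilon,t>0$ and $N=\mathcal N_2(B_1,\varepsilon)<\infty$. With confidence $1-e^{-t}$, simultaneously for all $f\in\mathcal H_K$,*
$$
\|\pi_M(f)-f_\rho\|_\rho^2-2L_{\mathbf z}(f)\le200M\varepsilon\|f\|_K+\frac{100M^2}{m}(\log N+t+2).
$$

**Proof.** Draw $m$ independent pairs of points from $\rho_X\otimes\rho_X$. In the $i$th pair, let a fair coin decide which point is $x_i$ and which is $x_i'$, and then draw $y_i$ from $\rho(\cdot|x_i)$. This produces the sample $\mathbf z$ and an independent sample $(x_i')$ from $\rho_X$. Write $\mathbb E_0$ for expectation over the coins and labels, with the pairs held fixed. Put $u_f=\pi_M(f)-f_\rho$ and
$$
W_i(f)=\frac{u_f(x_i')^2-2\ell_{\pi_M(f)}(x_i,y_i)}{100M^2},\qquad S(f)=\sum_{i=1}^mW_i(f).
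$$

*One function.* Fix the pairs and $f$. The number $v_i=\frac12\big(u_f(x_i)^2+u_f(x_i')^2\big)$ does not depend on the coin, and $\mathbb E_0u_f(x_i)^2=\mathbb E_0u_f(x_i')^2=v_i$. By (2.1) and $|u_f|\le2M$,
$$
\mathbb E_0W_i(f)=-\frac{v_i}{100M^2},\qquad |W_i(f)|\le\frac{2|u_f(x_i')|+8|u_f(x_i)|}{100M}\le1.
$$
As $(2a+8b)^2\le20a^2+80b^2$, the second bound gives $\mathbb E_0W_i(f)^2\le v_i/(100M^2)$. The $W_i(f)$ are independent given the pairs, so (2.3) yields
$$
\mathbb E_0e^{S(f)}\le1. \tag{2.4}
$$

*All functions.* Keep the pairs fixed, and let $d$ be the distance $d_2$ on their $2m$ points. Both $u_f(x)^2$ and $\ell_{\pi_M(f)}(x,y)$ are $4M$-Lipschitz functions of $f(x)$. By the Cauchy–Schwarz inequality,
$$
|S(f)-S(g)|\le\frac{8M\cdot2m}{100M^2}\,d(f,g)\le\frac{m}{2M}\,d(f,g).
$$
Moving the centres of a cover into the set at most doubles the radius. Hence $(B_1,d)$ has a $2\varepsilon$-net $G\subset B_1$ with $|G|\le N$ that depends only on the pairs.

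Let $r=M/(m\varepsilon)$. Given $f\in\mathcal H_K$, take $k=1+\lfloor\|f\|_K/r\rfloor$ and choose $h\in G$ within $2\varepsilon$ of $f/(kr)\in B_1$. Then $d(f,krh)\le2kM/m$, so $S(f)\le S(krh)+k$. Since $2k\le2\|f\|_K/r+2$, we obtain
$$
T:=\sup_{f\in\mathcal H_K}\Big\{S(f)-\frac{2\|f\|_K}{r}-2\Big\}\le\sup_{k\ge1,\ h\in G}\{S(krh)-k\}.
$$
(The variable $T$ is bounded, and it is measurable because $\mathcal H_K$ is separable and $S$ is continuous in $f$.) By (2.4),
$$
\mathbb E_0e^T\le\sum_{k\ge1}\sum_{h\in G}e^{-k}\,\mathbb E_0e^{S(krh)}\le N.
$$

*Conclusion.* Averaging over the pairs and using Jensen's inequality, we get $\mathbb E\exp(\mathbb E[T|\mathbf z])\le\mathbb Ee^T\le N$. By Markov's inequality, $\mathbb E[T|\mathbf z]\le\log N+t$ with confidence $1-e^{-t}$. For every $\mathbf z$ and $f$, integrating over $(x_i')$ gives
$$
\mathbb E[T|\mathbf z]\ge\frac{m}{100M^2}\Big(\|u_f\|_\rho^2-2L_{\mathbf z}(\pi_M(f))\Big)-\frac{2m\varepsilon}{M}\|f\|_K-2.
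$$
Finally $L_{\mathbf z}(\pi_M(f))\le L_{\mathbf z}(f)$, because $|y_i|\le M$. $\square$

### 2.3. Bounding the hypothesis error

We use the stepping stone of [12, 13, 10, 1], which is to test (1.1) against the coefficients of kernel ridge regression.

**Proposition 3.** *For every sample and every $\lambda>0$, we have $\mathcal P\le\eta m^{1-q}(M/\lambda)^q$.*

**Proof.** Let $K[\mathbf x]=(K(x_i,x_j))_{i,j}$, $\mathbf y=(y_i)_i$ and $a=(K[\mathbf x]+m\lambda I)^{-1}\mathbf y$. Since $K[\mathbf x]$ is positive semi-definite, $\|a\|_2\le M/(\sqrt m\,\lambda)$. As $q\le2$, Hölder's inequality gives
$$
\|a\|_q^q\le m^{1-q/2}\|a\|_2^q\le m^{1-q}(M/\lambda)^q.
$$
Also $y_i-f_a(x_i)=m\lambda a_i$. By convexity of the square and the reproducing property,
$$
L_{\mathbf z}(f_a)-L_{\mathbf z}(f_\lambda)\le2\lambda\sum_{i=1}^ma_i(f_\lambda-f_a)(x_i)=2\lambda\langle f_a,f_\lambda-f_a\rangle_K\le\lambda\|f_\lambda\|_K^2.
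$$
Combine these two bounds with $L_{\mathbf z}(f_{\mathbf z})+\eta\|\alpha_{\mathbf z}\|_q^q\le L_{\mathbf z}(f_a)+\eta\|a\|_q^q$, which holds by (1.1). $\square$

## 3. Learning rates

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $1\le q\le2$. Take*
$$
0<\theta\le\theta_*:=\frac1{\beta+p+p\beta},\qquad\eta=m^{\,q-1-\theta(q+\beta)}.
$$
*For all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$, every solution of (1.1) satisfies*
$$
\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C\log(2/\delta)\,m^{-\min\{\beta\theta,\,\beta\}}.
$$
*With $A_1=(3M+\kappa\sqrt{c_\beta})^2$ and $A_2=C_{p,K}(100M\kappa)^p$, one may take*
$$
C=2A_1+100M^2(2A_2+5)+4M^q+8c_\beta+4.
$$
*In particular $\theta=\theta_q$ is admissible, so (1.3) holds with the parameter (1.2).*

**Proof.** Set
$$
\tau=m^{-\theta},\qquad\lambda=\max\{\tau,1/m\}\le1,\qquad\varepsilon=\frac{\tau^{1+\beta}}{100M\kappa},\qquad t=\log\frac2\delta.
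$$
Then $\eta=m^{q-1}\tau^{q+\beta}$, and the claimed bound is $Ct\lambda^\beta$. With confidence $1-\delta$, the conclusions of Propositions 1 and 2 both hold. We bound the terms of (2.2) on this event.

Assumption 1 gives $\mathcal D(\lambda)\le c_\beta\lambda^\beta$, and hence $\|f_\lambda\|_\infty^2\le\kappa^2c_\beta\lambda^{\beta-1}$. By Propositions 1 and 3,
$$
\mathcal S_1\le A_1\lambda^{\beta-1}t/m\le A_1t\lambda^\beta,\qquad\mathcal P\le M^q\tau^{q+\beta}\lambda^{-q}\le M^q\lambda^\beta.
$$

For $\mathcal S_2$, apply $s\le1+s^q$ to $s=m\tau|\alpha_{\mathbf z,i}|$, average over $i$ and multiply by $\tau^\beta$. This gives $\tau^{1+\beta}\|\alpha_{\mathbf z}\|_1\le\tau^\beta+\eta\|\alpha_{\mathbf z}\|_q^q$. Since $\|f_{\mathbf z}\|_K\le\kappa\|\alpha_{\mathbf z}\|_1$,
$$
200M\varepsilon\|f_{\mathbf z}\|_K\le2\tau^\beta+2\eta\|\alpha_{\mathbf z}\|_q^q. \tag{3.1}
$$
The last term is exactly the one subtracted in $\mathcal S_2$. Moreover, $\theta\le\theta_*$ implies $1/m\le\tau^{\beta+p(1+\beta)}$, so Assumption 2 gives
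$$
\frac1m\log\mathcal N_2(B_1,\varepsilon)\le\frac{A_2}{m}\,\tau^{-p(1+\beta)}\le A_2\tau^\beta.
$$
Proposition 2 with $f=f_{\mathbf z}$ now yields
$$
\mathcal S_2\le\big(2+100M^2(A_2+t+2)\big)\lambda^\beta.
$$
Insert the four bounds into (2.2) and use $1\le2t$ to get $Ct\lambda^\beta$.

Finally, $\theta_q\le\theta_*$, because $q\le2$ gives
$$
\frac1{\theta_q}=\beta+p+p\beta\Big(\frac1q+\frac12\Big)\ge\frac1{\theta_*}.\qquad\square
$$

**Remark 1.** Several displayed exponents are corrupted in the text of [1] available to us, so we record how (1.2) is determined by the proof there. That proof equates
$$
\lambda^\beta=\eta m^{1-q}\lambda^{-q}=(R^p/m)^{2/(2+p)},\qquad R=m^{1-1/q}\eta^{-1/q}.
$$
The solution is $\lambda=m^{-\theta_q}$ with $\eta$ as in (1.2). The further requirement $\lambda\ge1/m$ produces the minimum in (1.3). Theorem 1 of [1] is the case $\beta=1$, $p=2\epsilon/(1-\epsilon)$, in which $\theta_q=1-\frac{(3q+2)\epsilon}{q+2(q+1)\epsilon}$.

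**Proof of Theorem 1.** Since $\mathcal D(\lambda)\le\lambda\|f_\rho\|_K^2$, Assumption 1 holds with $\beta=1$. A smooth kernel satisfies Assumption 2 for every $p>0$, so Theorem 2 applies with $p=(1-\theta)/(2\theta)$.

For completeness we recall why this standard capacity bound holds. Fix an integer $s>2n/p$ and let $0<\varepsilon\le\kappa$. Taylor expansion in the first variable, on cubes with side of order $\varepsilon^{2/s}$, approximates $K$ on $X\times X$ uniformly within $\varepsilon^2$ by a kernel of rank $D=O(\varepsilon^{-2n/s})$. So for any $k$ points, the Gram matrix divided by $k$ has at most $D$ eigenvalues above $\varepsilon^2$. The restriction of $B_1$ to these points is an ellipsoid whose semi-axes in $d_2$ are the square roots of the eigenvalues. It therefore lies within $\varepsilon$ of a ball of radius $\kappa$ and dimension at most $D$. A volume comparison gives $\log\mathcal N_2(B_1,2\varepsilon)\le D\log(1+2\kappa/\varepsilon)=O(\varepsilon^{-p})$. At radii at least $\kappa$, one ball suffices. $\square$

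## 4. Comparison with earlier work

**Why one scale suffices.** In [1] the estimator is first placed in a deterministic ball, of radius $R\asymp\tau^{-1-\beta/q}$ in our notation. A uniform bound of order $(R^p/m)^{2/(2+p)}$ is then applied to that ball, and this is where the inequality of [11] enters. A single net of the same ball gives only $(R^p/m)^{1/(1+p)}$, which does not reach (1.3).

By (3.1), however, the regularizer pays for the discretization error once $\|f_{\mathbf z}\|_K$ exceeds order $1/\tau$. This reduction of the effective radius makes up for the loss from using one scale precisely when $q\le2$:

| Argument | Radius | Resulting $1/\theta$ |
|---|---|---|
| One net, deterministic ball | $\tau^{-1-\beta/q}$ | $\beta+p+p\beta(1/q+1)$ |
| Inequality of [11], deterministic ball, as in [1] | $\tau^{-1-\beta/q}$ | $\beta+p+p\beta(1/q+1/2)$ |
| One net, regularizer retained (Theorem 2) | $\tau^{-1}$ | $\beta+p+p\beta$ |

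Thus Talagrand's inequality, Rademacher averages, their fixed-point analysis and chaining all drop out. No preliminary bound on $\|f_{\mathbf z}\|_K$ is needed, nor any iteration to improve one. Taking $\theta=\theta_*$ also gives a rate independent of $q$, which is strictly faster than (1.3) when $q<2$ and $\theta_q<1$.

**Related analyses.** Other work on coefficient regularization treats the $l^1$ penalty [7], Gaussian kernels [6] and $0<q\le1$ [8], under different hypotheses and again through concentration estimates with $l^2$-empirical covering numbers. The general oracle inequalities for clipped estimators in [9, Chapter 7] also rest on Talagrand's inequality and chaining. We know of no earlier proof of (1.3) that avoids these tools.

We do not claim that $\theta_*$ is optimal, and on a ball of fixed radius the inequality of [11] is sharper than Proposition 2. Our constant $C$ is explicit. We have not compared it numerically with the constant of [1], which contains an unspecified factor depending on $p$.

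**Borrowed ideas.**

- Proposition 1 is the usual Bernstein argument.
- Proposition 3 is the stepping-stone estimate of [12, 13, 10], with the separate parameters $\eta$ and $\lambda$ used in [1]. We have only shortened its derivation.
- The second sample and the random swaps go back to Vapnik and Chervonenkis.
- Fast-rate bounds for the squared loss from a single empirical net are due to Lee, Bartlett and Williamson [4]; see also [2, Theorem 11.4]. Proposition 2 is a norm-weighted bound of that kind, with a direct proof.
- Keeping a negative quadratic term through symmetrization is the idea behind offset complexities [5].
- The sum over $k$ is a simple form of peeling. Letting a penalty dominate the distortion and complexity of a countable cover is the method of Barron and his coauthors; see [3] and the work of Huang, Cheang and Barron on which it builds.

What this note adds is the observation that, through (3.1), an elementary bound of this type already gives the full theorem of [1], together with the short proof of that bound.
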